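\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,url}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\E}{\mathbb E}
\newcommand{\bT}{\mathbb T}
\title{Detecting Signs of a Hidden Epidemic Wave:\\ The Exact Asymptotic Lead Time in Mixtures of Malthusian Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how early an outbreak can be announced from daily case counts that are still falling. The counts are Poisson, and their mean is an unknown positive mixture of Malthusian (exponential) curves. There is no outbreak if no component grows. We give a minimum description length (MDL) alarm that controls false alarms over this whole class, and we determine when one hidden growing component first becomes detectable.

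Let the background have initial size at most $N$, with a mixing density of order at least $N$ on its interval of daily growth factors. Let the hidden wave start at size $N^\beta$, $\beta<1$, and suppose that the two cross at a height that is a positive power of $N$. The mean curve then turns upward on day $\tau_0\log N+O(\log\log N)$. We prove that the earliest reliable sign comes on day $\tau\log N+O(\log\log N)$, where $\tau<\tau_0$ is an explicit constant with three regimes. The MDL alarm attains this time without knowing any parameter, and no valid alarm improves on it. For a wave of initial size one in a background spread over $[0,1]$, the ratio $\tau/\tau_0$ tends to $0.579\ldots$ as the growth rate tends to zero. In contrast, the sign pattern of the differences up to any fixed order gives a lead of only $O(\log\log N)$ days. The size and growth rate of the wave become estimable at the same first-order time. For $\beta\ge0$, the same $\tau$ governs detection of a surviving wave in an under-reported branching epidemic.
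\end{abstract}

\section{Introduction}
\subsection{Motivation}
A national count of new cases is a sum over regions, age groups and virus variants. The sum may fall for weeks while one small term grows exponentially. By the time the total turns upward, the new wave is comparable in size to the old one. We would like to warn of it earlier, using the total alone.

Yamanishi, Xu, Yuki, Fukushima and Lin \cite{source} proposed to look for such \emph{signs} in the velocity and the acceleration of a change, measured by differential MDL change statistics (D-MDL). On COVID-19 data their sign alarms often preceded their change alarms, by about six days on average. They modeled the counts between change points by one Gaussian law or one Malthusian curve. They left the later waves to future work, and named virus mutations and the mixture of two waves among the difficulties.

This raises three questions. Do the counts contain a reliable sign before the outbreak itself is visible? How early does it appear? Which differences of the counts reveal it?

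We answer these questions for mixtures of Malthusian curves. In this model, differences have an exact meaning: by Hausdorff's theorem \cite{hausdorff}, no component grows if and only if the differences of all orders of the mean curve alternate in sign. A high-order difference cancels the unknown background well, but it amplifies the noise. The earliest sign is determined by the best balance of these two effects, and we compute that balance in closed form.

\subsection{Significance of This Paper}
The paper makes three contributions.

(1) \emph{An MDL alarm that is nearly optimal for each curve.}
We test the hypothesis that no component grows, with no other assumption on the mixture. For every Poisson mean curve with one growing component and daily means at least one, we identify a day $T^*$ with two properties. Before $T^*$, the power of any valid alarm exceeds its level by an exponentially small amount. After $T^*$, the miss probability of the MDL alarm decays exponentially, up to a polynomial factor (Theorem~\ref{thm:test}).

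(2) \emph{The exact first-order lead time.}
This is the main result. For a large background whose growth factors fill an interval, we show that $T^*=\tau\log N+O(\log\log N)$ and give $\tau$ explicitly (Theorem~\ref{thm:main}). The sign precedes the upturn by a fixed fraction of the waiting time. This fraction is about $42\%$ for a slowly growing wave of initial size one in a background spread over $[0,1]$ (Corollary~\ref{cor:const}). For the same backgrounds, the signs of the velocity, the acceleration and any fixed number of further differences gain a vanishing fraction (Proposition~\ref{prop:fixed}).

(3) \emph{Consequences for outbreak analysis.}
In the setting of (2), the wave can be forecast with vanishing relative error $O(\log\log N)$ days after the sign (Theorem~\ref{thm:forecast}). If the initial size of the wave is at least one, $\tau$ is unchanged when the counts come from a branching epidemic with incomplete reporting, provided the wave does not die out (Theorem~\ref{thm:branch}).

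\subsection{Related Work}
Quickest detection theory \cite{lorden,lai} bounds the delay after a change. Liang, Tartakovsky and Veeravalli \cite{ltv} obtained first-order optimal delays for non-stationary changes, including exponential growth, from a known stationary baseline. Braca et al.\ \cite{braca} detect the moment when the aggregate growth factor passes one. Here the baseline is an unknown moving curve, and the alarm comes while the aggregate is still falling. Mossel and Sridhar \cite{ms} use high-order differences of an infection curve to find jumps in its rate. Our curves have no jumps.

Tests for mixtures of exponential duration laws go back at least to Heckman, Robb and Walker \cite{hrw}. The closest quantitative work is that of Brown and Grabovsky \cite{bg}. They find the exact exponent for the worst-case extrapolation error between two completely monotone functions that nearly agree on an interval. We instead need the distance from that class to a curve outside it, on a growing window and in the Poisson metric. With exact moments, the use of polynomials to isolate an atom outside the support of a measure is classical and underlies the Lanczos method; see \cite{kw} and, recently, \cite{kmwm}. This accounts for the first of our three regimes.

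Several of our tools are borrowed. Comparing codelengths to detect changes follows \cite{ym,source}, and the false alarm argument is that of \cite{ryabko,wrb}. The duality between a linear statistic and a least favorable pair is standard \cite{dl,gjn}. Polyanskiy, Suresh and Wu \cite{psw} combined it with complex analysis for another inverse problem. Prokhorov, Saff and Yattselev \cite{psy} studied the ratio of the norms of a polynomial on a set and on a surrounding curve through an equilibrium problem. Our Lemma~\ref{lem:pot} is an explicit solution of a problem of this type, and we use it by the usual methods of weighted potential theory \cite{st}. To our knowledge, the detection time in Theorem~\ref{thm:main} has not been determined before.

\section{Proposed Methods}
\subsection{Definitions of Outbreaks and their Signs}
Let $X_0,X_1,\dots$ be independent Poisson counts. We write $\Pr_\mu$ for their law when the mean curve is $\mu=(\mu_t)$, and $p_\mu$ for the likelihood. The curves \emph{without an outbreak} form the convex cone
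\[
\cM=\Big\{\mu:\ \mu_t=\int_{[0,1]}x^t\,\nu(dx),\ \ \nu\text{ a finite positive measure}\Big\}.
\]
The variable $x$ is the daily growth factor of a component. A curve \emph{with a hidden wave} is
\begin{equation}\label{eq:model}
\lambda_t=B_t+\eta R^t,\qquad B\in\cM,\quad \eta>0,\quad R=e^r>1 .
\end{equation}
We call $B$ the \emph{background} and write $\nu$ for its measure. We assume throughout that $\lambda_t\ge1$ for all $t$. This is automatic if $\eta\ge1$.

An \emph{alarm} is a stopping time $\sigma$, possibly randomized. It has \emph{level} $\delta\in(0,1)$ if $\Pr_\mu(\sigma<\infty)\le\delta$ for every $\mu\in\cM$. The outbreak becomes visible at the \emph{trough}
\[
T_0=\min\{t:\lambda_{t+1}>\lambda_t\}.
\]
A \emph{sign} is an alarm of level $\delta$ raised before $T_0$.

\subsection{MDL Sign Statistics}
We compare the shortest codelength available without an outbreak with the length of a code that assumes nothing. The latter assigns probability $q(k)=1/((k+1)(k+2))$ to a count $k$. Define
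\begin{equation}\label{eq:psi}
\Psi_T=\inf_{\mu\in\cM}\{-\log p_\mu(X_0,\dots,X_T)\}-\sum_{t=0}^T\{-\log q(X_t)\},
\end{equation}
and let
\[
\sigma_{\rm MDL}=\min\{T:\Psi_T\ge\log(1/\delta)\}.
\]
The infimum is a convex program in $(\mu_0,\dots,\mu_T)$. The only input besides the counts is $\delta$.

\subsection{Hypothesis Testing for Sign Detection}
For the curve (\ref{eq:model}) define
\begin{equation}\label{eq:d}
d_T^2=\min_{\mu\in\cM}\sum_{t=0}^T\frac{(\lambda_t-\mu_t)^2}{\lambda_t},
\qquad T^*=\min\{T:d_T\ge1\}.
\end{equation}

\begin{theorem}\label{thm:test}
The alarm $\sigma_{\rm MDL}$ has level $\delta$. For every curve (\ref{eq:model}) with all $\lambda_t\ge1$, the day $T^*$ is finite, and
\begin{align}
\Pr\nolimits_\lambda(\sigma_{\rm MDL}>T)&\le K_T\,e^{-r(T-T^*)/2} &&(T\ge T^*),\label{eq:miss}\\
\Pr\nolimits_\lambda(\sigma\le T)&\le\delta+e^{-r(T^*-1-T)/2} &&(T<T^*).\label{eq:early}
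\end{align}
Here $\sigma$ is any alarm of level $\delta$, and $K_T=1+4\log(1/\delta)+8(T+1)(2+\log\lambda_0+rT)$.
\end{theorem}
(See Section~\ref{app:test} of the supplementary material for the proof.)

Thus $T^*$ is the earliest day of a reliable alarm, up to about $(2/r)\log K_{T^*}$ days. The competitor in (\ref{eq:early}) may be designed for the true curve $\lambda$. It remains to compute $T^*$.

\section{Result I: The Earliest Time of a Sign}
\subsection{Setting}\label{sec:setting}
Fix $r>0$, $\beta<1$, $c_0>0$ and $0\le b'<b\le1$. Put $a=\log(1/b)$ and $\eta=N^\beta$, and let $N\to\infty$. Let $\cB_N$ be the set of backgrounds whose measure $\nu$ is supported in $[b',b]$ and has mass at most $N$. A background in $\cB_N$ is \emph{diffuse} if $\nu(dx)\ge c_0N\,dx$ on $[b',b]$.

The curves $\eta R^t$ and $Nb^t$ cross on day $\tau_0\log N$, where
\[
\tau_0=\frac{1-\beta}{r+a}.
\]
They cross at height $N^{(r+a\beta)/(r+a)}$. We assume that $r+a\beta>0$, which always holds for $\beta\ge0$. A negative $\beta$ describes a wave that reaches one expected case only after the record has begun.

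From now on $\delta$ is fixed. The letters $c,C$ denote positive constants that depend only on the fixed parameters, and all limits are uniform in the background.

\subsection{The Detection Constant}
Put $\rho=\sqrt b$, $u=b'/\rho$ and $z_*=R/\rho$. For $0<\kappa\le1$ and real $x>-1$, define
\begin{align}
\psi(x)&=\frac{4\kappa^2x}{\big(1-x+\sqrt{(1-x)^2+4\kappa^2x}\,\big)^2},\label{eq:pick}\\
f_\kappa(x)&=\frac1{|x|}\left|\Big(1-\frac{\psi(u)}{\psi(x)}\Big)\Big(1-\frac{\psi(\rho)}{\psi(x)}\Big)\right|^{-1/2},\nonumber\\
G(\kappa)&=\int_\rho^{z_*}f_\kappa(x)\,dx,\qquad V(\kappa)=\int_{-1}^{u}f_\kappa(x)\,dx .\nonumber
\end{align}
Both $G$ and $V$ extend continuously to $\kappa=0$ (Section~\ref{app:poly}). They describe a family of linear filters. Relative to the background, a filter of length $n$ amplifies the wave by about $e^{nG(\kappa)}$ and the noise by about $e^{nV(\kappa)}$.

We define $\kappa$ and $\tau$ by the first of the following cases that applies.
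\begin{itemize}
\item[(I)] If $G(1)\ge2(1-\beta)V(1)$, let $\kappa=1$ and $\tau=(1-\beta)/G(1)$.
\item[(II)] If $G(0)\le2(1-\beta)V(0)$, let $\kappa=0$ and $\tau=(\tfrac12-\beta)/(r+\tfrac a2)$.
\item[(III)] Otherwise, let $\kappa\in(0,1)$ solve $G(\kappa)=2(1-\beta)V(\kappa)$, and let $\tau=(1-\beta)/G(\kappa)$.
\end{itemize}
A root exists in (III) by continuity. The next theorem implies that $\tau$ does not depend on which root is taken.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setting} we have $0<\tau<\tau_0$. There is a constant $C$ such that the following hold for large $N$, with $T_\pm=\tau\log N\pm C\log\log N$.
\begin{itemize}
\item[(a)] For every background in $\cB_N$, $T^*\le T_+$ and $\Pr_\lambda(\sigma_{\rm MDL}\le T_+)\to1$.
\item[(b)] For every diffuse background, $T^*\ge T_-$, and every alarm $\sigma$ of level $\delta$ satisfies $\Pr_\lambda(\sigma\le T_-)\le\delta+o(1)$.
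\item[(c)] For every diffuse background, $|T_0-\tau_0\log N|\le C\log\log N$.
\end{itemize}
\end{theorem}
(See Sections~\ref{app:poly}--\ref{app:fixed} of the supplementary material for the proof.)

The best possible lead time over a diffuse background is therefore
\[
T_0-T^*=(\tau_0-\tau)\log N+O(\log\log N).
\]
On the day of the sign, the wave accounts for only a fraction $N^{-(r+a)(\tau_0-\tau)+o(1)}$ of the expected cases.

The three cases have different meanings. In (I), the obstacle is our ignorance of the background, and a Chebyshev filter is optimal. In (II), the obstacle is the noise. The sign appears when the wave reaches the square root of the background, as it would if the background were known. In (III), both obstacles matter.

The case of a slowly growing wave, with no restriction on the decay rates of the background, has an elementary answer.

\begin{corollary}\label{cor:const}
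Let $[b',b]=[0,1]$, and let $\theta\in(0,\pi/2)$ solve $\theta+\tan\theta=\pi(1-\beta)$. Then
\[
\lim_{r\to0}\frac{\tau}{\tau_0}=\frac{\sin\theta\tan\theta}{\theta+\tan\theta}.
\]
For $\beta=0$, the limit is $\pi^{-1}\max_{0\le x\le\pi}x\sin x=0.579\ldots$
\end{corollary}
(See Section~\ref{app:fixed} of the supplementary material for the proof.)

For $\beta=0$, a wave of initial size one thus reveals itself at about $N^{0.579}$ cases per day. A known background would give $N^{1/2}$. Waiting for the upturn gives $N^{1-o(1)}$.

\subsection{Comparison with Differences of Fixed Order}
\begin{proposition}\label{prop:fixed}
Fix an integer $\alpha\ge1$, and let the background be diffuse. There is a constant $C_\alpha$ such that, for large $N$ and each $t\le\tau_0\log N-C_\alpha\log\log N$, some $\mu\in\cM$ satisfies
\[
(\mu_t,\dots,\mu_{t+\alpha})=(\lambda_t,\dots,\lambda_{t+\alpha}).
\]
\end{proposition}
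(See Section~\ref{app:fixed} of the supplementary material for the proof.)

Until that day, any statistic of $\alpha+1$ consecutive counts has exactly the law that it has under some curve without an outbreak. The first $\alpha$ differences of the mean also still alternate in sign. Smoothing therefore cannot help a rule that is required to keep its level on every curve with this sign pattern.

The filter that attains Theorem~\ref{thm:main} is a product of order $\log N$ generalized differences $X_{t+1}-wX_t$. In case (III), the numbers $w$ fill the interval $[b',b]$ and an arc of the circle $|w|=\sqrt b$. This supports the idea of \cite{source} that signs are found in differences, with an order that must grow with the size of the epidemic. We make no claim about the D-MDL statistics themselves, whose null hypotheses differ from ours.

\section{Result II: Applications to Outbreak Analysis}
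\subsection{Forecasting the Wave}
On day $T$, fit a curve $\hat\lambda_t=\hat B_t+\hat\eta e^{\hat rt}$ with $\hat B\in\cM$, $\hat\eta\ge0$ and $\hat r>0$. We allow any fit for which $\{\sum_{t\le T}(\sqrt{X_t}-\sqrt{\hat\lambda_t})^2\}^{1/2}$ is within $1$ of its infimum.

\begin{theorem}\label{thm:forecast}
In the setting of Section~\ref{sec:setting}, there is a constant $C$ with the following property. For every background in $\cB_N$ and every $T$ with $\tau\log N+C\log\log N\le T\le\tau_0\log N$, with probability tending to one,
\[
|\hat r-r|\le C(\log N)^{-2},\qquad|\hat\eta/\eta-1|\le C(\log N)^{-1}.
\]
\end{theorem}
(See Section~\ref{app:forecast} of the supplementary material for the proof.)

The forecast $\hat\eta e^{\hat rt}$ then has relative error $O(1/\log N)$ for all $t=O(\log N)$, which includes the trough. Over a diffuse background, the wave passes from undetectable to accurately predictable within $O(\log\log N)$ days.

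\subsection{Stochastic Transmission and Under-Reporting}
In an actual epidemic, fluctuations are passed on to later days. Consider the following \emph{branching model}. The cases of day $0$ have types $x$ given by a Poisson point process with intensity $\nu+\eta\,\mathrm{Dirac}_R$. A case of type $x$ independently produces a Poisson$(x)$ number of cases of the same type on the next day. Each case is reported independently with a fixed probability $p\in(0,1)$, and $X_t$ is the number reported on day $t$.

The level of an alarm now refers to this model with $\eta=0$ and an arbitrary $\nu$ on $[0,1]$. Let $\sigma_{\rm band}$ be the first day $T$ on which no $\mu\in\cM$ satisfies
\begin{equation}\label{eq:band}
(X_t-\mu_t)^2\le(t+2)^3\mu_t/\delta\qquad\text{for all }t\le T.
\end{equation}

\begin{theorem}\label{thm:branch}
In the branching model, $\sigma_{\rm band}$ has level $\delta$. In the setting of Section~\ref{sec:setting} with $0\le\beta<1$, there is a constant $C$ such that the following hold with $T_\pm=\tau\log N\pm C\log\log N$.
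\begin{itemize}
\item[(a)] For every background in $\cB_N$, the probability that the wave never dies out and $\sigma_{\rm band}>T_+$ tends to zero.
\item[(b)] For every diffuse background, every alarm of level $\delta$ is raised by day $T_-$ with probability at most $\delta+o(1)$.
\end{itemize}
\end{theorem}
(See Section~\ref{app:branch} of the supplementary material for the proof.)

The dependence between days thus neither helps nor hurts to first order. The alarm does not need to know $p$.

\section{Conclusion}
In a mixture of Malthusian curves with a diffuse background, an outbreak has a sign that precedes the upturn by a fixed fraction of the waiting time. We have computed this fraction and shown that an MDL alarm attains it, whereas the signs of boundedly many differences do not.

The results are asymptotic, and the $\log\log N$ term may matter at realistic sizes. The model also keeps each growth factor constant over the record. Interventions, weekday effects and changes in testing can move a curve out of $\cM$ without any outbreak. We have not evaluated the alarms on real data. Natural next steps are to find the second-order term and to allow slowly varying growth factors.

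\appendix
\section*{Supplementary Material}
For a real polynomial $P(x)=\sum_tc_tx^t$ and sequences $v,v'$, write
\begin{gather*}
\langle P,v\rangle=\sum_tc_tv_t,\qquad\|P\|_\lambda^2=\sum_tc_t^2\lambda_t,\\
\chi_T(v)^2=\sum_{t\le T}\frac{v_t^2}{\lambda_t},\qquad
h_T(v,v')^2=\sum_{t\le T}\big(\sqrt{v_t}-\sqrt{v'_t}\big)^2 .
\end{gather*}
If $\mu\in\cM$ has measure $\nu'$, then $\langle P,\mu\rangle=\int P\,d\nu'$. We use three elementary facts. For $\deg P\le T$, for $v\ge0$ in the second inequality, and for Poisson counts in the third,
\begin{equation}\label{eq:basic}
\begin{gathered}
|\langle P,v\rangle|\le\|P\|_\lambda\,\chi_T(v),\qquad
\chi_T(\lambda-v)\le h_T(\lambda,v)\{2+h_T(\lambda,v)\},\\
\E_\lambda h_T(X,\lambda)^2\le T+1 .
\end{gathered}
\end{equation}
The first is the Cauchy--Schwarz inequality. The second follows from $\lambda_t\ge1$ and $|\lambda_t-v_t|\le e_t(2\sqrt{\lambda_t}+e_t)$, where $e_t=|\sqrt{\lambda_t}-\sqrt{v_t}|$. The third follows from $(\sqrt{X_t}-\sqrt{\lambda_t})^2\le(X_t-\lambda_t)^2/\lambda_t$.

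\section{Proof of Theorem~\ref{thm:test}}\label{app:test}
\emph{Level.} Under $\mu\in\cM$ we have $e^{\Psi_T}\le\prod_{t\le T}q(X_t)/p_{\mu_t}(X_t)$. The right side is a nonnegative supermartingale with mean at most one. By Ville's inequality it ever reaches $1/\delta$ with probability at most $\delta$.

\emph{Duality.} The first $T+1$ terms of the curves in $\cM$ form a closed convex cone, by weak compactness of bounded sets of measures on $[0,1]$. If $\deg P\le T$ and $P\le0$ on $[0,1]$, then $\langle P,\lambda\rangle\le\langle P,\lambda-\mu\rangle$ for all $\mu\in\cM$. Hence
\begin{equation}\label{eq:dual}
\langle P,\lambda\rangle\le d_T\|P\|_\lambda .
\end{equation}
Let $\mu^*$ attain the minimum in (\ref{eq:d}), and let $P^*$ have coefficients $(\lambda_t-\mu_t^*)/\lambda_t$, $t\le T$. The optimality conditions for projection onto a cone give $\langle P^*,\mu^*\rangle=0$ and $\langle P^*,\mu\rangle\le0$ for all $\mu\in\cM$. So $P^*\le0$ on $[0,1]$, $\langle P^*,\lambda\rangle=d_T^2$ and $\|P^*\|_\lambda=d_T$.

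\emph{Growth of the distance.} Since $P^*\le0$ on $[0,1]$, for every integer $j\ge0$,
\[
\langle x^jP^*,\lambda\rangle=\int x^jP^*d\nu+\eta R^jP^*(R)\ge R^j\langle P^*,\lambda\rangle .
\]
Also $\lambda_{t+j}\le R^j\lambda_t$, so $\|x^jP^*\|_\lambda\le R^{j/2}d_T$. Applying (\ref{eq:dual}) to $x^jP^*$ gives
\begin{equation}\label{eq:growth}
d_{T+j}\ge e^{rj/2}d_T .
\end{equation}
The curve $\lambda$ eventually increases, so $d_T>0$ for some $T$. Therefore $T^*$ is finite.

\emph{Proof of (\ref{eq:early}).} On days $0,\dots,T$, the Kullback--Leibler divergence of $\Pr_{\mu^*}$ from $\Pr_\lambda$ is
\[
\sum_{t\le T}\{\mu_t^*\log(\mu_t^*/\lambda_t)-\mu_t^*+\lambda_t\}\le d_T^2 .
\]
Pinsker's inequality gives $\Pr_\lambda(\sigma\le T)\le\delta+d_T$. Now use (\ref{eq:growth}) and $d_{T^*-1}<1$.

\emph{Proof of (\ref{eq:miss}).} For a single Poisson count $k$ with mean $m$,
\[
-\log p_m(k)\ge k\log(k/m)-k+m\ge(\sqrt k-\sqrt m)^2 .
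\]
Put $H=\inf_{\mu\in\cM}h_T(\lambda,\mu)$ and $Y=h_T(X,\lambda)^2+2\sum_{t\le T}\log(X_t+2)$. The triangle inequality gives $\Psi_T\ge H^2/2-Y$. By (\ref{eq:basic}), $d_T\le H(2+H)\le2H^2+1$. So $\sigma_{\rm MDL}>T$ implies
\[
d_T\le4Y+4\log(1/\delta)+1 .
\]
By (\ref{eq:basic}), Jensen's inequality and $\lambda_t+2\le3\lambda_0e^{rT}$, the right side has mean at most $K_T$. Markov's inequality and (\ref{eq:growth}) finish the proof.\hfill$\Box$

\section{An Extremal Problem for Polynomials}\label{app:poly}
Let $J=[u,\rho]$, and let $\bT$ be the unit circle. We write $\|Q\|_J$ and $\|Q\|_\bT$ for supremum norms. After the substitution $x=\rho z$, these norms control the leakage of the background and the noise of a filter, respectively.

We first bound $f_\kappa$. The square root in (\ref{eq:pick}) has derivative at most $1$. Hence $\psi(x)/x$ is positive and nondecreasing on $(-1,\infty)$. For $y\in\{u,\rho\}$ it follows that $|1-\psi(y)/\psi(x)|\ge|1-y/x|$, as one checks separately for $x<0$, $0<x<y$ and $x>y$. Since $\psi(x)=x$ when $\kappa=1$,
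\begin{equation}\label{eq:dom}
f_\kappa(x)\le f_1(x)=|(x-u)(x-\rho)|^{-1/2}.
\end{equation}
As $\kappa\to0$, we have $\psi(x)/\kappa^2\to x/(1-x)^2$ for $x<1$ and $\psi(x)\to\infty$ for $x>1$, while $\psi(1)=1$. So $f_\kappa$ converges almost everywhere, with limit $1/x$ for $x>1$. By dominated convergence, $G$ and $V$ extend continuously to $[0,1]$.

\begin{lemma}\label{lem:pot}
Let $0<\kappa<1$, $\varphi=2\arcsin\kappa$ and $A=\{e^{i\theta}:\varphi\le\theta\le2\pi-\varphi\}$. There is a probability measure $m$ on $J\cup A$, with density at most $f_1/\pi$ on $J$ and at most $1/(2\pi)$ on $A$, for which
\[
U(z)=\int\log|z-w|\,m(dw)-\int\log|\rho-w|\,m(dw)
\]
is continuous and satisfies
\[
U=0\text{ on }J,\qquad U=V(\kappa)\text{ on }A,\qquad U\le V(\kappa)\text{ on }\bT,\qquad U(z_*)=G(\kappa).
\]
Moreover, $G(0)-V(0)=\log z_*=r+a/2$.
\end{lemma}

\begin{proof}
\emph{The conformal map.} The Koebe function $k(z)=z/(1-z)^2$ maps the unit disc conformally onto $\mathbb C\setminus(-\infty,-1/4]$, and $k(e^{i\theta})=-1/(4\sin^2(\theta/2))$. For $|z|<1$, let $\psi(z)=k^{-1}(\kappa^2k(z))$. This is the classical Pick function. It maps the disc onto the disc with a slit along the negative axis. Its boundary values send $\bT\setminus A$ into $\bT$ and send $A$ into $[-1,0)$.

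Extend $\psi$ across $\bT\setminus A$ by the reflection $\psi(z)=1/\psi(1/z)$. The extension is conformal off $A$, fixes $0$ and $\infty$, and preserves the upper and lower half-planes. Solving $k(\psi)=\kappa^2k(z)$ shows that it agrees with (\ref{eq:pick}) on $(-1,\infty)$. On $A$, its boundary values are negative. Their modulus is at most $1$ from inside the disc and at least $1$ from outside.

\emph{The measure.} With principal square roots, put
\[
F(z)=\Big(1-\frac{\psi(u)}{\psi(z)}\Big)^{-1/2}\Big(1-\frac{\psi(\rho)}{\psi(z)}\Big)^{-1/2}.
\]
This function is analytic off $[0,\rho]\cup A$, and $F(\infty)=1$. In the upper half-plane the first factor has argument in $(-\pi/2,0]$ and the second in $(-\pi/2,0)$. So $\operatorname{Im}F<0$ there. On the real axis and on $A$ we have the following.
\begin{itemize}
\item On $(0,u)$, both factors change sign across the axis. So $F$ is analytic and negative there, and $F(z)/z$ is analytic at $0$ if $u>0$.
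\item On $(u,\rho)$, the boundary values of $F(z)/z$ are $-if_\kappa$ from above and $+if_\kappa$ from below.
\item On $(-1,0)$ and $(\rho,\infty)$, $F$ is positive.
\item On $A$, the boundary values are real, and $0<F_{\rm in}\le F_{\rm out}<1$.
\end{itemize}
Thus $F(z)/z$ is analytic off $J\cup A$ and is asymptotic to $1/z$ at infinity. It is bounded apart from inverse square root singularities at $u$ and $\rho$. Shrinking Cauchy's contour onto $J\cup A$ gives
\[
\frac{F(z)}z=\int\frac{m(dw)}{z-w},\qquad
m=\frac{f_\kappa(x)}\pi\,dx\ \text{ on }J,\qquad
m=\frac{F_{\rm out}-F_{\rm in}}{2\pi}\,d\theta\ \text{ on }A.
\]
The measure $m$ is positive, and letting $z\to\infty$ shows that its mass is $1$. The density bounds follow from (\ref{eq:dom}) and the last item above.

\emph{The potential.} The densities are bounded by one function in $L^{3/2}(J\cup\bT)$ that does not depend on $\kappa$. The map $z\mapsto\log|z-\cdot|$ is continuous into $L^3(J\cup\bT)$. By H\"older's inequality, the functions $U$ are continuous, and are equicontinuous in $z$ as $\kappa$ varies.

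Off $J\cup A$ we have $dU=\operatorname{Re}\{F(z)\,dz/z\}$. The boundary values of this form vanish along $J$ and along $A$. So $U$ is constant on each of them, and $U=U(\rho)=0$ on $J$. Integrating along $(-1,u)$, where $F(x)/x=-f_\kappa(x)$, gives $U(-1)=V(\kappa)$. Integrating along $(\rho,z_*)$ gives $U(z_*)=G(\kappa)$. For $0<\theta<\varphi$,
\[
\frac d{d\theta}U(e^{i\theta})=-\operatorname{Im}F(e^{i\theta})>0 .
\]
Together with $U(\bar z)=U(z)$, this proves $U\le V(\kappa)$ on $\bT$.

Finally,
\[
G(\kappa)-V(\kappa)=\int_1^{z_*}f_\kappa\,dx+\{U(1)-U(e^{i\varphi})\}.
\]
As $\kappa\to0$, the integral tends to $\log z_*$. The last term tends to $0$ by equicontinuity.
\end{proof}

\begin{lemma}\label{lem:poly}
Let $0\le\kappa\le1$, and write $G=G(\kappa)$ and $V=V(\kappa)$.
\begin{itemize}
\item[(i)] For all large $n$ there is a complex polynomial $Q$ of degree $n$, with all zeros in the closed unit disc, such that
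\[
\|Q\|_J\le1,\qquad\|Q\|_\bT\le e^{nV},\qquad|Q(z_*)|\ge n^{-C}e^{nG}.
\]
\item[(ii)] Every polynomial $Q$ of degree at most $n$ satisfies
\[
|Q(z_*)|\le\max\{e^{nG}\|Q\|_J,\ e^{n(G-V)}\|Q\|_\bT\}.
\]
For $\kappa=1$ the first term alone is an upper bound. For $\kappa=0$ the second term alone is an upper bound.
\end{itemize}
\end{lemma}

\begin{proof}
(i) First let $0<\kappa<1$. Let $w:[0,1]\to J\cup A$ traverse $J$ and then $A$, at a speed that carries Lebesgue measure to $m$. For $|z|\le z_*$, put
\[
\ell_z(s)=\log\max\{|z-w(s)|,\,n^{-2}\}.
\]
The interval $[0,1]$ splits into at most five intervals on which $\ell_z$ is monotone, two for $J$ and three for $A$. So $\ell_z$ has total variation at most $C\log n$, and
\[
\Big|\sum_{i=1}^n\ell_z(i/n)-n\int_0^1\ell_z(s)\,ds\Big|\le C\log n .
\]
By the density bounds, a disc of radius $y$ has $m$-measure at most $C\sqrt y$. Therefore
\[
0\le\int_0^1\ell_z\,ds-\int\log|z-w|\,m(dw)\le\int_0^{n^{-2}}C\sqrt y\,\frac{dy}y\le\frac{C'}n .
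\]
Let
\[
Q_0(z)=\exp\Big(-n\int\log|\rho-w|\,m(dw)\Big)\prod_{i=1}^n\big(z-w(i/n)\big).
\]
Then $|Q_0|\le n^Ce^{nU}$ on the closed unit disc. At $z_*>1$ the truncation is inactive for large $n$, so $|Q_0(z_*)|\ge n^{-C}e^{nG}$. Take $Q=n^{-C}Q_0$ and use Lemma~\ref{lem:pot}.

These constants do not depend on $\kappa$. For $\kappa\in\{0,1\}$, use an interior value at which $G$ and $V$ differ from their endpoint values by at most $1/n$, and divide $Q$ by $e$.

(ii) For $0<\kappa<1$, the function $\log|Q|-nU$ is subharmonic off $J\cup A$ and bounded above near infinity. The claim is then the maximum principle. For $\kappa=1$, it is Bernstein's inequality $|Q(z_*)|\le e^{ng}\|Q\|_J$ \cite{st}, where $g=\int_\rho^{z_*}f_1\,dx=G(1)$ is the Green function of $J$ at $z_*$. For $\kappa=0$, it is the corresponding inequality $|Q(z_*)|\le z_*^n\|Q\|_\bT$ for the circle, because $G(0)-V(0)=\log z_*$.
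\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a) and (b)}\label{app:main}
Let $\kappa$ and $\tau$ be given by (I)--(III), and write $G=G(\kappa)$ and $V=V(\kappa)$.

In case (I) we have $\tau V\le1/2$, and in case (III) we have $\tau V=1/2$. In case (II), Lemma~\ref{lem:pot} turns the defining condition into $(1-2\beta)V\ge r+a/2$. So $\beta<1/2$ and $\tau V\ge1/2$ in that case. In all three cases, $\tau>0$ and
\begin{equation}\label{eq:balance}
\beta+\tau G=\max\{1,\ \tfrac12+\tau V\}.
\end{equation}

For $\kappa>0$ we have $f_\kappa(x)>1/x$ on $(\rho,z_*)$. Hence $G>\log(z_*/\rho)=r+a$, and $\tau<\tau_0$. In case (II), $\tau<\tau_0$ is equivalent to the assumption $r+a\beta>0$.

We also record two bounds:
\begin{equation}\label{eq:sizes}
\lambda_t\le2Nb^t\quad(t\le\tau_0\log N),\qquad
B_t\ge\frac{c_0(b-b')Nb^t}{t+1}\quad(B\text{ diffuse}).
\end{equation}

The first lemma constructs a filter that isolates the wave just after day $\tau\log N$. The second shows that the background can imitate the wave until just before that day.

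\begin{lemma}\label{lem:filter}
For every $D>0$ there is $C_D$ such that, for large $N$, there is a real polynomial $W$ with the following properties. Its degree is at most $\tau\log N+C_D\log\log N-2$. It is nonnegative on $[0,\infty)$, its zeros lie in the closed unit disc, and $\eta W(R)=1$. For every background in $\cB_N$,
\[
|\langle x^iW,B\rangle|+\|x^iW\|_\lambda\le(\log N)^{-D}\qquad(i=0,1,2).
\]
\end{lemma}

\begin{proof}
Take $Q$ from Lemma~\ref{lem:poly}(i) with $n=\lfloor\frac\tau2\log N\rfloor$. Let $\bar Q$ have the conjugate coefficients, and put
\[
W_0(x)=x^jQ(x/\rho)\bar Q(x/\rho),\qquad j=\lceil C'\log\log N\rceil .
\]
Then $W_0\ge0$ on $[0,\infty)$, $W_0\le1$ on $[b',b]$, and $|W_0|\le N^{\tau V}$ on the circle $|x|=\rho$. The second of these bounds gives $|\langle x^iW_0,B\rangle|\le N$.

Let $c_t$ be the coefficients of $x^iW_0$. Its degree is below $\tau_0\log N$ for large $N$. By (\ref{eq:sizes}) and Parseval's identity on $|x|=\rho$,
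\[
\|x^iW_0\|_\lambda^2\le2N\sum_tc_t^2\rho^{2t}\le2N^{1+2\tau V}.
\]
By (\ref{eq:balance}), both quantities to be bounded are at most $\sqrt2\,N^{\beta+\tau G}$. On the other hand,
\[
\eta W_0(R)\ge e^{rj}(\log N)^{-C}N^{\beta+\tau G}.
\]
Choose $C'$ large and set $W=W_0/(\eta W_0(R))$.
\end{proof}

\begin{lemma}\label{lem:mimic}
For every $D>0$ there is $C_D$ such that, for large $N$, there is a real polynomial $g$ with $|g|\le N(\log N)^{-D}$ on $[b',b]$ for which
\[
e_t:=\eta R^t-\int_{b'}^bx^tg(x)\,dx
\]
satisfies $|e_t|\le(\log N)^{-D}\sqrt{Nb^t}$ for all $t\le\tau\log N-C_D\log\log N$.
\end{lemma}

\begin{proof}
Let $n=\lfloor\tau\log N\rfloor$. Every polynomial $Q$ of degree at most $n$ satisfies
\begin{equation}\label{eq:twonorm}
\eta|Q(z_*)|\le C\max\{N\|Q\|_J,\ \sqrt N\,\|Q\|_\bT\}.
\end{equation}
This follows from Lemma~\ref{lem:poly}(ii), since $\beta+\tau G=1$ in cases (I) and (III), and $\beta+\tau(G-V)=1/2$ in cases (II) and (III).

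Let $j=\lceil C'\log\log N\rceil$ and $T=n-j$. On real polynomials $P=\sum c_tx^t$ of degree at most $T$, consider the Hilbert norm
\[
\|P\|_*^2=N^2\int_{b'}^bP(x)^2dx+N\sum_{t\le T}c_t^2b^t .
\]
Expansion in Legendre polynomials and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:nik}
N\max_{[b',b]}|P|\le C(T+1)\|P\|_*,\qquad
\sqrt N\max_{|x|=\rho}|P|\le\sqrt{T+1}\,\|P\|_* .
\end{equation}
Apply (\ref{eq:twonorm}) to $Q(z)=z^jP(\rho z)$. Since $z_*\ge e^r$, we obtain
\[
\eta|P(R)|\le\varepsilon\|P\|_*,\qquad\varepsilon=C(T+1)e^{-rj}.
\]
The functional $P\mapsto\eta P(R)$ is therefore represented by a polynomial $S=\sum s_tx^t$ with $\|S\|_*\le\varepsilon$. Evaluating it at $P=x^t$ gives
\[
\eta R^t=\int_{b'}^bx^t\,N^2S(x)\,dx+Ns_tb^t\qquad(t\le T).
\]
Put $g=N^2S$. Then $|g|\le C(T+1)\varepsilon N$ by (\ref{eq:nik}), and $|e_t|=N|s_t|b^t\le\varepsilon\sqrt{Nb^t}$. Choose $C'$ large.
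\end{proof}

\emph{Proof of (a).} Take $W$ from Lemma~\ref{lem:filter} with $D=1$, and let $P=(x-1)W$. Then $P\le0$ on $[0,1]$, $\langle P,\lambda\rangle=R-1+o(1)$ and $\|P\|_\lambda=o(1)$. By (\ref{eq:dual}),
\[
T^*\le\tau\log N+C_1\log\log N .
\]
For $T=O(\log N)$ we have $K_T=O(\log^2N)$. After enlarging the constant, (\ref{eq:miss}) gives the claim about $\sigma_{\rm MDL}$.

\emph{Proof of (b).} Take $g$ from Lemma~\ref{lem:mimic} with $D=2$, and let $T=\lfloor\tau\log N-C_2\log\log N\rfloor$. Since the background is diffuse, $\nu+g\,dx$ is a positive measure on $[b',b]$ for large $N$. Its curve $\mu\in\cM$ satisfies $\lambda_t-\mu_t=e_t$. By (\ref{eq:sizes}),
\[
d_T^2\le\sum_{t\le T}\frac{e_t^2}{B_t}\le C(T+1)^2(\log N)^{-4}\to0 .
\]
So $T^*>T$. After enlarging the constant, (\ref{eq:early}) gives the claim about $\sigma$.\hfill$\Box$

\section{Proofs of Proposition~\ref{prop:fixed}, Theorem~\ref{thm:main}(c) and Corollary~\ref{cor:const}}\label{app:fixed}
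\emph{Proposition~\ref{prop:fixed}.} Let $h=(b-b')/(t+2)$ and $I=[b-h,b]$. On $I$ we have $x^t\ge b^t/e$. Let $L_0,\dots,L_\alpha$ be the orthonormal polynomials of $L^2(I)$, and put $K(x)=\sum_iL_i(R)L_i(x)$. Then $\int_Ix^iK(x)\,dx=R^i$ for $i\le\alpha$. Rescaling the Legendre polynomials shows that $|K|\le C_\alpha h^{-\alpha-1}$ on $I$.

Define $g(x)=\eta R^tx^{-t}K(x)$ on $I$, and $g=0$ elsewhere. Then $\int x^{t+i}g\,dx=\eta R^{t+i}$ for $i\le\alpha$, and
\[
|g|\le C_\alpha N^\beta e^{(r+a)t}(t+2)^{\alpha+1}.
\]
This is at most $c_0N$ in the stated range of $t$, after enlarging $C_\alpha$. So $\nu+g\,dx$ is positive, and its curve is the required $\mu$.\hfill$\Box$

\emph{Theorem~\ref{thm:main}(c).} Curves in $\cM$ are nonincreasing, so the case $\alpha=1$ above gives the lower bound on $T_0$. For the upper bound, $\lambda_{t+1}-\lambda_t\ge(R-1)\eta R^t-Nb^t$. This is positive for $t\ge\tau_0\log N+C$.\hfill$\Box$

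\emph{Corollary~\ref{cor:const}.} Here $u=0$ and $\rho=1$, so $f_\kappa(x)=|x|^{-1}|1-1/\psi(x)|^{-1/2}$. The function $V$ does not depend on $r$. On $(-1,0)$ we have $|\psi(x)|\le4\kappa^2|x|$, so dominated convergence gives
\[
\lim_{\kappa\to0}\frac{V(\kappa)}\kappa=\int_0^1\frac{dy}{\sqrt y\,(1+y)}=\frac\pi2 .
\]
In particular $V(0)=0<G(0)$. Also $G(\kappa)\le G(1)\to0$ as $r\to0$. So case (III) applies for small $r$, and its root satisfies $V(\kappa)\to0$. Since $V$ is continuous and positive on $(0,1]$, this forces $\kappa\to0$.

For $s>0$, the equation $k(\psi)=\kappa^2k(e^s)$ gives $\psi(e^s)=e^{2v}$, where $\sinh(s/2)=\kappa\sinh v$. Substitute $e^{-v}=\cos\vartheta$. Then
\[
2\sinh(s/2)=\kappa\sin\vartheta\tan\vartheta,\qquad
f_\kappa(x)\,dx=\frac{ds}{\sin\vartheta}=\frac{\kappa(1+\sec^2\vartheta)}{\cosh(s/2)}\,d\vartheta\quad(x=e^s).
\]
Let $\theta_r$ be the value of $\vartheta$ at $s=r$. It follows that
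\[
G(\kappa)=\kappa(\theta_r+\tan\theta_r)\{1+O(r^2)\},\qquad
r=\kappa\sin\theta_r\tan\theta_r\,\{1+O(r^2)\}.
\]
The equation $G=2(1-\beta)V$ now gives $\theta_r\to\theta$, and $\tau/\tau_0=r/G$ has the stated limit.

For $\beta=0$, the number $x=\pi-\theta=2.0287\ldots$ satisfies $\tan\theta=x$, that is, $\tan x=-x$. So it maximizes $x\sin x$ on $[0,\pi]$, and the limit equals $x\sin x/\pi$.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:forecast}}\label{app:forecast}
The true curve is one of the candidates in the fit, so $h_T(\hat\lambda,\lambda)\le2h_T(X,\lambda)+1$. By (\ref{eq:basic}) and Markov's inequality, this is at most $\log N$ with probability tending to one. On that event, $\chi_T(\hat\lambda-\lambda)\le3\log^2N$.

Take $W$ from Lemma~\ref{lem:filter} with $D=6$, and put $\varepsilon=(\log N)^{-4}$. By (\ref{eq:basic}),
\[
\langle x^iW,\hat\lambda\rangle=R^i+O(\varepsilon)\qquad(i=0,1,2).
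\]
Let $\hat\nu$ be the measure of $\hat B$, and let $\hat R=e^{\hat r}$. The positive measure $\omega=W\cdot(\hat\nu+\hat\eta\,\mathrm{Dirac}_{\hat R})$ thus has mass $1+O(\varepsilon)$ and satisfies $\int(x-R)^2\omega(dx)=O(\varepsilon)$. Since $R>1$, this forces $\omega([0,1])=O(\varepsilon)$. Therefore
\[
\hat\eta W(\hat R)=1+O(\varepsilon),\qquad|\hat R-R|=O(\sqrt\varepsilon).
\]
The zeros of $W$ lie in the closed unit disc, so $|W'/W|\le C\log N$ between $R$ and $\hat R$. Hence $W(\hat R)/W(R)=1+O(1/\log N)$. Comparing with $\eta W(R)=1$ completes the proof.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:branch}}\label{app:branch}
We use standard facts about Galton--Watson processes \cite{an}. The number of day-$t$ descendants of one case of type $x$ has mean $x^t$ and second moment $x^t(1+x+\dots+x^t)$. So an epidemic started from an intensity on $[0,1]$ has a day-$t$ size whose variance is at most $t+1$ times its mean.

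Let $Y_t$ be the size of the wave. The martingale $Y_t/R^t$ converges in $L^2$ to a limit $\xi$, and summing the variances of its increments gives
\begin{equation}\label{eq:gw}
\E\xi=\eta,\qquad\operatorname{Var}\xi=\frac{\eta R}{R-1},\qquad\E(Y_t-\xi R^t)^2=\frac{\eta R^t}{R-1}.
\end{equation}
The limit $\xi$ is almost surely positive when the wave never dies out. If $\beta>0$, then $\xi/\eta\to1$ in probability. If $\beta=0$, the law of $\xi$ does not depend on $N$. In both cases, the probability that the wave survives and $\xi<\eta/\log N$ tends to zero.

\emph{Level.} Without a wave, $\mu_t=\E X_t=pB_t$ is a curve in $\cM$, and $\operatorname{Var}X_t\le(t+1)\mu_t$. By Chebyshev's inequality, this curve ever violates (\ref{eq:band}) with probability at most $\delta\sum_{t\ge0}(t+1)/(t+2)^3<\delta$.

\emph{Proof of (a).} Take $W$ from Lemma~\ref{lem:filter} with $D=6$, and let $T=\lfloor\tau\log N+C_6\log\log N\rfloor$. Put $\Lambda_t=p(B_t+\xi R^t)$. The variance bounds above give $\E(X_t-\Lambda_t)^2\le C(t+1)\lambda_t$. By Markov's inequality, with probability tending to one,
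\[
\chi_T(X-\Lambda)\le\log^2N,\qquad X_t\le\lambda_t\log^2N\quad\text{for all }t\le T .
\]
Suppose that these bounds hold and that some $\mu\in\cM$ satisfies (\ref{eq:band}). Let $M^2=(T+2)^3/\delta$. Then $\sqrt{\mu_t}\le M+\sqrt{X_t}$, and so
\[
|X_t-\mu_t|\le M(M+\sqrt{X_t})\le C\sqrt{\lambda_t}\,\log^3N .
\]
Hence $\chi_T(\Lambda-\mu)\le\log^4N$ for large $N$. The polynomial $P=(x-1)W$ is nonpositive on $[0,1]$, so
\[
p(R-1)\frac\xi\eta-2(\log N)^{-6}\le\langle P,\Lambda\rangle\le\langle P,\Lambda-\mu\rangle\le2(\log N)^{-2}.
\]
For large $N$ this is impossible when $\xi\ge\eta/\log N$. This proves (a).

\emph{Proof of (b).} Take $g$ and $e_t$ from Lemma~\ref{lem:mimic} with $D=6$, and let $T=\lfloor\tau\log N-C_6\log\log N\rfloor$. We couple the reported counts with those of an epidemic that has no wave.

First generate the whole wave, including $\xi$. The event $\mathcal E=\{\xi\le\eta\log N\}$ has probability tending to one. Put $\gamma=(\xi/\eta)1_{\mathcal E}$ and $\nu'=\nu+\gamma g\,dx$. For large $N$ we have $|\gamma g|\le c_0N/2$, so $\nu'\ge\nu/2$.

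Given the wave, generate epidemics with intensities $\nu$ and $\nu'$. Let them share the cases descended from the intensity $\min(\nu,\nu')$, and let their other cases be independent. Write $Z_t$ for the size of the first epidemic plus $Y_t$, and $Z_t'$ for the size of the second. On $\mathcal E$,
\[
Z_t-Z_t'=(Y_t-\xi R^t)+\gamma e_t+\zeta_t .
\]
Given the wave, $\zeta_t$ has mean zero and variance at most
\[
(t+1)\int_{b'}^bx^t|\gamma g|\,dx\le CNb^t(\log N)^{-4}.
\]
Since $\tau<\tau_0$, we have $\eta R^t\le N^{-c}Nb^t$ for $t\le T$. With (\ref{eq:gw}) and Lemma~\ref{lem:mimic}, this gives
\begin{equation}\label{eq:couple}
\E\big[\,|Z_t-Z_t'|\,1_{\mathcal E}\big]\le C\sqrt{Nb^t}\,(\log N)^{-2}\qquad(t\le T).
\end{equation}

The shared cases of day $t$ have conditional mean at least $B_t/2$, and conditional variance at most $t+1$ times that mean. Also $Nb^t\ge N^c$ for $t\le T$. By (\ref{eq:sizes}) and Chebyshev's inequality, with probability tending to one,
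\[
\min(Z_t,Z_t')\ge cNb^t/\log N\qquad\text{for all }t\le T .
\]

The total variation distance between Binomial$(n,p)$ and Binomial$(n+1,p)$ is at most $C/\sqrt{n+1}$. Given both epidemics, the two sequences of reports up to day $T$ can therefore be coupled so that they differ with probability at most
\[
C\sum_{t\le T}\frac{|Z_t-Z_t'|}{\sqrt{\min(Z_t,Z_t')+1}} .
\]
By (\ref{eq:couple}), this quantity has mean $O((\log N)^{-1/2})$ on an event whose probability tends to one. So the two laws of the reports are at total variation distance $o(1)$.

The law of the reports of the second epidemic is a mixture, over $\gamma$, of laws without a wave. An alarm of level $\delta$ is raised under it with probability at most $\delta$. This proves (b).\hfill$\Box$

\end{document}
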